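# The Exchange Rate between Monotonicity and Efficiency in Learning from Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much efficiency a learner loses by being monotonic when it learns *from counterexamples*, i.e., in the mistake bound model. Monotonicity is measured by the number $\beta(x)$ of times the learner may revise its verdict on a string $x$. One revision per string corresponds to strong-monotonic learning, and two correspond to monotonic learning.

Consider a domain of $N\ge 2$ strings, let $1\le\ell\le N$, and let $\lambda$ solve $\sum_x\lambda^{-\beta(x)}=\ell$. We prove that *every* family of $2^\ell$ languages can be learned within the budget $\beta$ with $O(\lambda\ell)$ mind changes. For every budget and every $\ell\ge 4\log N$, this worst case bound is optimal up to an absolute constant. In this range, $r$ revisions per string cost $\Theta(\ell\,(N/\ell)^{1/r})$ mind changes, and monotonic learning costs $\Theta(\sqrt{N\ell})$.

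Furthermore, every indexed family $(L_j)_{j\in\mathbb N}$ over $\{0,1\}$ has a computable learner that revises each $x$ at most $\lfloor |x|/b\rfloor+1$ times and performs $O(2^b\log j)$ mind changes on $L_j$. This is again optimal in the worst case.

Finally, we consider families with polynomial time membership and an index set in coNP. For each fixed $r$, a polynomial mind change bound with $r$ revisions can always be realized in polynomial time, up to a polynomial loss, if and only if P = NP.

## 1. Introduction

An inductive learner approaches its target through a sequence of hypotheses, and one would like each hypothesis to preserve what its predecessors have achieved. Jantke [7] and Wiehagen [20] formalized this wish in three ways. A *strong-monotonic* learner never withdraws a string from its hypothesis. A *monotonic* learner never withdraws a string that belongs to the target. A *weak-monotonic* learner withdraws strings only after its hypothesis has been refuted. Kapur [8] introduced the dual demands.

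Lange and Zeugmann [11] asked what these demands cost. For indexed families learned from positive data, they showed that relaxing a demand may save arbitrarily many mind changes (cf. Kinber [9] and Kinber and Stephan [10] for recursively enumerable languages). Their witnesses are built from the halting problem or by diagonalization. Hence these witnesses do not tell us how high the price can be for ordinary concept classes, or how much non-monotonicity is enough to avoid it. At the end of their paper, Lange and Zeugmann also proposed to relate the relaxation of monotonicity to complexity theory, as Wiehagen and Zeugmann [21] had done for consistency.

Quantitative questions of this kind require a model in which the learner cannot wait. A learner that may wait is always able to learn a finite family strong-monotonically, and it can hide its running time by postponing work (cf. Pitt [16]). Therefore, unlike [11], we admit positive and negative data, and we charge a mind change whenever a datum contradicts the current hypothesis. This is the model of Barzdin and Freivalds [2], Littlestone [12] and Angluin [1].

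We place the monotonicity demands on one scale by counting how often the learner *revises* its verdict on a single string, in the manner of Putnam's [17] $k$-trial predicates. Strong-monotonic learning allows one revision, monotonic learning allows two, and weak-monotonic learning allows any number. Both ends of this scale are classical. With one revision, the best strategy is the closure algorithm (cf. Natarajan [14], Helmbold, Sloan and Warmuth [6]), which may need a mind change for almost every string of the domain. With unlimited revisions, majority voting learns any $2^\ell$ languages with $\ell$ mind changes, and the $j$th member of any indexed family with $O(\log j)$ mind changes (cf. [2, 12, 13]). Its analysis, however, permits the same string to be revised at every mind change. We are not aware of an earlier sharp bound between these two ends.

Our main result determines the whole scale. Let each string $x$ of a domain of size $N$ have its own budget $\beta(x)$, and define $\lambda$ by the Kraft type equation

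$$\sum_x\lambda^{-\beta(x)}=\ell .$$

If $4\log N\le \ell\le N$, then the budget multiplies the worst case cost of learning $2^\ell$ languages by $\Theta(\lambda)$ (cf. Theorem 3.1). The upper bound assumes nothing about the family except its size. Consequently, for halfspaces, decision lists and many other classes over $\{0,1\}^n$, the cost of $r$ revisions is $2^{n/r}$ up to polynomial factors (cf. Theorem 3.3).

The method is effective and extends to infinite families. For budgets depending only on the length of a string, the logarithmic bound of Barzdin and Freivalds survives for all indexed families exactly when the budget grows at least linearly (cf. Theorem 3.4 and Corollary 3.5). Our last result supplies, in the present model, the link to complexity theory requested in [11]. Among families with polynomial time membership and an index set in coNP, a fixed revision bound causes a purely computational loss of efficiency if and only if P $\neq$ NP (cf. Theorem 3.6).

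The closest technical precedent is due to Chase and Mehalel [4]. They obtain a square root bound for the different problem of apple tasting by raising the weights of experts that disagree with the learner. We also weight disagreement upwards. The new ingredients are rates that grow geometrically with each revision of a string, and a local search on the resulting potential. Our adversaries refine the familiar egg dropping argument, which Sayedi, Zadimoghaddam and Blum [18] used to trade mistakes against abstentions. The monotone learners of Bousquet et al. [3] satisfy a different demand, namely that the expected error does not increase with the sample size.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$, $\mathbb N^+=\mathbb N\setminus\{0\}$ and $[k]=\{1,\dots,k\}$. We write $\log$ for the binary logarithm and $\triangle$ for symmetric difference. A ***language*** is a subset of a domain $X$ of strings, and we identify it with its characteristic function. An ***example*** is a pair from $X\times\{0,1\}$. A ***learner*** maps finite sequences of examples to languages, called hypotheses. These need not belong to the target family, so learning is class comprising in the terminology of [11].

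DEFINITION 2.1. (LITTLESTONE [12]; ANGLUIN [1]) *Let $M$ be a learner, let $(x_1,c_1),\dots,(x_m,c_m)$ be examples, and let $h_t$ be the hypothesis of $M$ on the first $t$ of them. The sequence is a* ***run of $M$ on $L$*** *iff $c_t=L(x_t)\ne h_{t-1}(x_t)$ for $1\le t\le m$. We say that* ***$M$ learns $L$ with at most $m$ mind changes*** *iff no run of $M$ on $L$ is longer than $m$.*

An ***indexed family*** is a sequence $(L_j)_{j\in\mathbb N}$ of languages with uniformly decidable membership. A learner is an ***inductive inference machine*** (abbr. IIM) if its verdict on a string is computable from that string and the examples. Suppose an IIM learns $L$ as above, is fed an informant for $L$, and skips all data agreeing with its current hypothesis. Then it identifies $L$ in the limit with at most $m$ mind changes in the usual sense.

DEFINITION 2.2. (JANTKE [7]; WIEHAGEN [20]) *A learner is*

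(A) ***strong-monotonic*** *on a family $\mathcal L$ iff $h_t\subseteq h_{t+1}$,*

(B) ***monotonic*** *on $\mathcal L$ iff $h_t\cap L\subseteq h_{t+1}$,*

*at every step of every run on every $L\in\mathcal L$.*

The dual demands result from complementing all targets and hypotheses. Weak-monotonicity and its dual hold automatically, since a hypothesis is only changed after it has been refuted.

DEFINITION 2.3. *Set $h_{-1}=\emptyset$. A string $x$ is* ***revised*** *at time $t\geq 0$ iff $h_t(x)\ne h_{t-1}(x)$. A* ***budget*** *is a function $\beta\colon X\to\mathbb N^+$. A learner* ***respects*** *$\beta$ on $\mathcal L$ iff in every run on a member of $\mathcal L$, each $x$ is revised at most $\beta(x)$ times.*

*By $mc_\beta(\mathcal L)$ we denote the least $m$ such that some learner respects $\beta$ on $\mathcal L$ and learns every $L\in\mathcal L$ with at most $m$ mind changes. For the constant budget $r$ we write $mc_r(\mathcal L)$.*

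Note that a string revised exactly $i$ times has the current verdict $i \bmod 2$.

PROPOSITION 2.1. *The optimal mind change bound of strong-monotonic learners for $\mathcal L$ is $mc_1(\mathcal L)$. That of monotonic learners is $mc_2(\mathcal L)$.*

PROOF. The first assertion is immediate. Suppose a learner with budget 2 withdraws some $x\in L$. Then it can never restore $x$, and the example $(x,1)$ can be repeated forever. Hence a successful learner with budget 2 is monotonic.

Conversely, let $M$ be monotonic. Intersect each of its hypotheses with the union of all members of $\mathcal L$ that are consistent with the examples. Every run of the new learner on a member of $\mathcal L$ is a run of $M$. By monotonicity, the new learner withdraws $x$ only when no consistent member contains $x$. Thus $x$ never returns. □

## 3. Results

We begin with arbitrary finite families and apply the result to standard concept classes. Then we turn to indexed families, and finally to running time.

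### 3.1. Finite Families

THEOREM 3.1. *Let $|X|=N\ge2$, let $\beta$ be any budget, and let $\ell\in[N]$. Let $\lambda\ge1$ be the solution of $\sum_{x\in X}\lambda^{-\beta(x)}=\ell$. Then we have:*

(1) *every family $\mathcal L$ of at most $2^\ell$ languages satisfies $mc_\beta(\mathcal L)\le\frac52\lambda\ell$,*

(2) *if $\ell\ge4\log N$, then some family $\mathcal L$ of at most $2^\ell$ languages satisfies $mc_\beta(\mathcal L)\ge\lambda\ell/200$.*

PROOF. The sum decreases continuously from $N$ to $0$ as $\lambda$ grows from 1, so $\lambda$ is well defined. Assertion (1) is a special case of the following lemma.

LEMMA 3.1. *For every non-empty family $\mathcal L$ over a finite domain $X$, every budget $\beta$ and every real $\lambda\ge1$,*

$$mc_\beta(\mathcal L)\le\lambda\Big(\log|\mathcal L|+\tfrac32\sum_{x\in X}\lambda^{-\beta(x)}\Big).$$

The idea is to give a language more weight if it disagrees with the hypothesis on strings whose budget is nearly spent. The learner keeps a counter $\rho(x)$ for each string, initially 0. Its hypothesis is $h=\{x\mid\rho(x)\text{ is odd}\}$, so $x$ is revised at most $\rho(x)$ times. It also keeps the set $V$ of members of $\mathcal L$ that are consistent with the examples. We define

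$$W(L)=\prod_{x\in h\triangle L}\big(1+\lambda^{\rho(x)-\beta(x)}\big),\qquad \Phi=\sum_{L\in V}W(L).$$

**Learner *M*:** "Execute (A) and (B) alternately.

(A) While there is a string $x$ with $\rho(x)\le\beta(x)-2$ such that incrementing $\rho(x)$ strictly decreases $\Phi$, increment the counter of the first such string. Then output $h$.

(B) On receiving a counterexample $x$, delete from $V$ all languages that agree with $h$ on $x$. Then increment $\rho(x)$."

Instruction (A) terminates, since it only increments counters that are below their budget.

*Claim* 1. $M$ respects $\beta$.

Until $x$ occurs as a counterexample, we have $\rho(x)\le\beta(x)-1$. When it occurs, $\rho(x)$ is incremented once. From then on all members of $V$ agree with $h$ on $x$, so a further increment cannot decrease $\Phi$. Hence $\rho(x)$ remains fixed, and $x$ is never a counterexample again.

*Claim* 2. Every execution of (B) divides $\Phi$ by at least $1+1/\lambda$.

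Let $x$ be the counterexample, and let $\eta=\lambda^{\rho(x)-\beta(x)}$ before the execution. Write

$$\Phi=A+(1+\eta)B,$$

where $A$ is the total weight of the members of $V$ that agree with $h$ on $x$. Instruction (B) deletes these members and removes the factor $1+\eta$ from all others. Thus the new potential is $B$.

*Case* 1. $\rho(x)=\beta(x)-1$.

Then $\eta=1/\lambda$, and so $\Phi\ge(1+1/\lambda)B$.

*Case* 2. $\rho(x)\le\beta(x)-2$.

Incrementing $\rho(x)$ at the end of (A) would have produced the potential $(1+\lambda\eta)A+B$. Since (A) stopped, this value is at least $A+(1+\eta)B$. Therefore $\lambda A\ge B$, and again $\Phi\ge(1+1/\lambda)B$. This proves Claim 2.

Let $\kappa=\sum_x\lambda^{-\beta(x)}$. Initially $\Phi\le|\mathcal L|e^\kappa$. Instruction (A) never increases $\Phi$, and the target always contributes at least 1. Hence a run of length $m$ satisfies $(1+1/\lambda)^m\le|\mathcal L|e^\kappa$. Since $\log(1+1/\lambda)\ge1/\lambda$ and $\log e<3/2$, Lemma 3.1 follows.

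For the lower bound we need a small family in which exceptions can be nested $r$ times.

LEMMA 3.2. *Let $r\in\mathbb N^+$, and let $g,s\in\{1,2,4,\dots\}$. On a domain of $s(2g)^r$ strings there is a family $\mathcal L$ with $|\mathcal L|\le(8g)^r2^{6s}$ and $mc_r(\mathcal L)\ge gs$.*

Order the domain $H_0$ linearly. Let $H\subseteq H_0$ have a size divisible by $2gs$, and let $a\le s$ be a power of two. A *thinning of $H$ of order $a$* is obtained as follows. Cut $H$ into $g$ consecutive groups of equal size and choose one group. Cut this group into $2a$ consecutive blocks of equal size and keep $a$ of them. The result has $|H|/(2g)$ elements, and there are at most $g4^a$ possible results.

Consider all sequences $H_0\supset H_1\supset\dots\supset H_r$ in which $H_i$ is a thinning of $H_{i-1}$ of some order $a_i$, and $a_1+\dots+a_r\le 2s+r$. Set $H_{r+1}=\emptyset$. Each sequence defines the language having the value $i\bmod2$ on $H_{i-1}\setminus H_i$ for $1\le i\le r+1$. Let $\mathcal L$ consist of these languages. There are at most $2^{2s+r}$ choices of $(a_1,\dots,a_r)$, and thus

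$$|\mathcal L|\le 2^{2s+r}g^r4^{2s+r}=(8g)^r2^{6s}.$$

Let $M$ respect the budget $r$ on $\mathcal L$. We construct a run in Stages $1,\dots,r$.

***Stage*** $i$**:** While fewer than $gs$ examples have been presented altogether, and some $x\in H_{i-1}$ has been revised exactly $i-1$ times, present $(x,\,i\bmod2)$. Let $t_i$ be the number of examples presented in this stage. Let $a_i$ be the least member of $\{1,2,4,\dots\}$ with $a_i\ge t_i/g$. Choose a thinning $H_i$ of $H_{i-1}$ of order $a_i$ that contains none of the strings just presented.

Such a thinning exists. Indeed, $a_i\le s$, and some group contains at most $t_i/g\le a_i$ presented strings. At least $a_i$ of its $2a_i$ blocks are therefore free of them. Moreover, $a_i\le1+2t_i/g$, and so $\sum_i a_i\le r+2s$. Consequently, the sets $H_i$ define a language $L\in\mathcal L$, and the examples form a run on $L$.

Suppose this run is shorter than $gs$. Then every stage ended for lack of a suitable string. By induction, all strings of $H_i$ have been revised at least $i$ times after Stage $i$. Take any $x\in H_r$; note that $|H_r|=s\geq 1$. Its budget is exhausted, and its verdict is $r\bmod2\ne L(x)$. Hence the run can be prolonged indefinitely with $x$. In either case $M$ has a run of length $gs$, which proves Lemma 3.2.

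It remains to derive Assertion (2). The inequalities $4\log N\le\ell\le N$ imply $\ell\ge16$. If $\lambda<8$, take all subsets of $\ell$ fixed strings. Any learner can be contradicted once on each of these strings, and $\ell>\lambda\ell/8$.

Now let $\lambda\ge8$, and let $N_r$ be the number of strings with budget $r$. Since $\sum_rN_r\lambda^{-r}=\ell=\sum_{r\geq 1}\ell\,2^{-r}$, there is an $r$ with $N_r\ge\ell(\lambda/2)^r$. Choose powers of two $s$ and $g$ such that

$$\ell/24<s\le\ell/12,\qquad \lambda/8<g\le\lambda/4 .$$

Then $g\ge2$ and $s(2g)^r\le N_r$. We apply Lemma 3.2 to $s(2g)^r$ strings of budget $r$. The resulting family has at most

$$(8g)^r2^{6s}\le(2g)^{2r}2^{\ell/2}\le N^22^{\ell/2}\le2^\ell$$

members, and it forces $gs>\lambda\ell/200$ mind changes. □

For constant budgets the equation for $\lambda$ can be solved explicitly.

COROLLARY 3.2. *Let $N\geq 2$ and $4\log N\le\ell\le N$. The maximum of $mc_r(\mathcal L)$ over all families of at most $2^\ell$ languages on $N$ strings is $\Theta\big(\ell\,(N/\ell)^{1/r}\big)$, with constants independent of $N$, $\ell$ and $r$.*

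In this range, the worst case costs of strong-monotonic, monotonic and weak-monotonic learning are thus of order $N$, $\sqrt{N\ell}$ and $\ell$, respectively. By complementation, the same holds for the dual demands. Moreover, $\Theta(\log(2N/\ell))$ revisions are necessary and sufficient to reach $O(\ell)$ mind changes.

Lemma 3.1 even recovers the leading constant of majority voting. Taking $\lambda=1+\varepsilon$ with $0<\varepsilon\le1$, we see that $O(\varepsilon^{-1}\log N)$ revisions suffice for $(1+\varepsilon)(\log|\mathcal L|+2)$ mind changes, however large $\mathcal L$ is.

### 3.2. Concept Classes over the Boolean Cube

Next we show that familiar concept classes are almost as expensive as the worst ones. The following configuration will also be needed in Subsection 3.4. For $r=1$ it is the semi-ladder of Fabiański et al. [5].

DEFINITION 3.1. *Let $r\in\mathbb N$ and $k\in\mathbb N^+$. An* ***$(r,k)$-cascade*** *consists of strings $x_u$ and languages $L_u$, $u\in[k]^r$, such that*

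(1) *$L_v(x_v)=(r+1)\bmod2$ for all $v$,*

(2) *$L_v(x_u)=i\bmod2$ whenever $u$ and $v$ first differ in position $i$, and $u_i<v_i$.*

LEMMA 3.3. *Let $r\ge1$ and $k\ge2$. For every $(r,k)$-cascade and every learner $M$, there are a $v$ and a run of $M$ on $L_v$ that has length $k-1$ or in which $x_v$ is revised more than $r$ times. The run uses only strings of the cascade, and it can be found by evaluating at most $k$ hypotheses on these strings.*

PROOF. We determine $v_1,\dots,v_r$ in turn, and stop as soon as $k-1$ examples have been presented. When $v_i$ is to be determined, every $x_u$ with $u$ extending $(v_1,\dots,v_{i-1})$ has been revised at least $i-1$ times.

For $a=1,2,\dots$ proceed as follows. If some $x_u$ with $u$ extending $(v_1,\dots,v_{i-1},a)$ has been revised exactly $i-1$ times, then present $(x_u,\,i\bmod2)$ and pass to the next $a$. Otherwise set $v_i=a$, which preserves the invariant. If we stop before $v$ is complete, we set its missing entries to $k$. In any case, Condition (2) shows that all examples agree with $L_v$.

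If $v$ is completed without stopping, then $x_v$ has been revised at least $r$ times. As long as it has been revised exactly $r$ times, it is a counterexample by Condition (1), and we present it. □

THEOREM 3.3. *Let $\mathcal L_n$ be a family of at most $2^{p(n)}$ languages over $\{0,1\}^n$ that contains all initial segments of the lexicographic order. Then, for all $r\in\mathbb N^+$,*

$$\lfloor2^{n/r}\rfloor-1\ \le\ mc_r(\mathcal L_n)\ \le\ (p(n)+2)\,2^{n/r}.$$

PROOF. The upper bound is Lemma 3.1 with $\lambda=2^{n/r}$. For the lower bound let $k=\lfloor2^{n/r}\rfloor$; we may assume $k\ge2$. Order $[k]^r$ by the first differing position, increasingly if this position is odd and decreasingly if it is even. Assign distinct strings $x_u\in\{0,1\}^n$ in the same order. Let $L_v$ consist of all strings below $x_v$, together with $x_v$ itself if $r$ is even. This is an $(r,k)$-cascade, and Lemma 3.3 applies. □

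The theorem applies, with a polynomial $p$, to halfspaces, decision lists, DNF formulas with $n$ terms, and finite automata with $n+3$ states restricted to $\{0,1\}^n$. For each of these classes, strong-monotonic learning costs $2^n$ and monotonic learning costs $2^{n/2}$, up to polynomial factors. Polynomially many mind changes are attainable exactly if $r=\Omega(n/\log n)$. These statements disregard running time.

### 3.3. Indexed Families

The size of the domain does not occur in Lemma 3.1, except through the sum $\sum_x\lambda^{-\beta(x)}$. This suggests an extension to infinite domains. For $b\in\mathbb N^+$ and $x\in\{0,1\}^*$ we set $\beta_b(x)=\lfloor|x|/b\rfloor+1$.

THEOREM 3.4.

(1) *For every $b\in\mathbb N^+$ and every indexed family $(L_j)_{j\in\mathbb N}$ over $\{0,1\}$, there is an IIM that respects $\beta_b$ and learns each $L_j$ with at most $2^{b+2}(\log(j+2)+2)$ mind changes.*

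(2) *There is an indexed family $(L_j)_{j\in\mathbb N}$ over $\{0,1\}$ such that, for every $b\in\mathbb N^+$, every learner respecting $\beta_b$ has a run of length at least $2^b(\log j)/500$ on $L_j$ for infinitely many $j$.*

PROOF. For Assertion (1), write $\beta=\beta_b$ and set $\lambda=2^{b+1}$. Fewer than $2^{bi}$ strings have budget $i$. Hence, for all $d\in\mathbb N$,

$$\sum_{\beta(x)>d}\lambda^{-\beta(x)}\le2^{-d}.\tag{$*$}$$

A local search over infinitely many strings need not terminate. Therefore, in each round we restrict it to finitely many strings and indices. The remaining strings have so much budget left that they can follow the weighted majority. We define

$$F_t=\{x\mid\beta(x)\le(b+2)(t+1)\},\qquad J_t=4^{t+1}2^{|F_{t+1}|},\qquad \pi_j=\frac1{(j+1)(j+2)} .$$

The counters $\rho(x)$ and the hypothesis $h$ are as in Lemma 3.1. In Round $t$, the potential $\Phi$ is the sum of the weights

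$$\pi_j\prod_{x\in F_t\cap(h\triangle L_j)}\big(1+\lambda^{\rho(x)-\beta(x)}\big)$$

over all $j<J_t$ such that $L_j$ is consistent with the examples.

**IIM *M*:** "In Round $t=0,1,2,\dots$ do the following.

(A) While there is an $x\in F_t$ with $\rho(x)\le\beta(x)-2$ such that incrementing $\rho(x)$ strictly decreases $\Phi$, increment the counter of the first such string.

(B) For each $x\notin F_t$, increment $\rho(x)$ once if the indices disagreeing with $h$ on $x$ carry more than half of $\Phi$. Output $h$.

(C) On receiving a counterexample $x$, discard all indices contradicted by it, and increment $\rho(x)$."

The verdict on any string can be computed by replaying the rounds, which involves only finitely many rational numbers. Hence $M$ is an IIM.

*Claim* 1. $M$ respects $\beta$.

As before, a counter is never changed after its string has been processed in (C), and such a string contributes no factor to any weight. Every other string $x\notin F_t$ satisfies $\rho(x)\le t+1\le\beta(x)-1$ at the end of Round $t$. Once $x$ belongs to $F_t$, Instruction (A) preserves $\rho(x)\le\beta(x)-1$. Thus one revision is always left for (C).

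*Claim* 2. Let $\theta=1+1/\lambda$, and let $\Psi_t$ be the potential at the beginning of Round $t$. Then $\Psi_t<11\,\theta^{-t}$.

By $(*)$ we have $\Psi_0\le e$. Instructions (A) and (B) do not increase the potential. Instruction (C) divides it by at least $\theta$. For $x\in F_t$, this is the computation in Claim 2 of Lemma 3.1. For $x\notin F_t$, Instruction (B) ensures that at most half of the weight survives.

Now we pass to Round $t+1$. By $(*)$, replacing $F_t$ by $F_{t+1}$ multiplies each weight by at most

$$\exp\Big(\sum_{x\notin F_t}\lambda^{t+1-\beta(x)}\Big)\le\exp\big(2^{(b+1)(t+1)}2^{-(b+2)(t+1)}\big)=\exp(2^{-t-1}).$$

Every factor in a weight's product is at most 2, and $\sum_{j\ge J_t}\pi_j<1/J_t$. Hence the new indices contribute at most $2^{|F_{t+1}|}/J_t=4^{-t-1}$. Setting $a_t=\theta^t\Psi_t$ and using $\theta\le2$, we obtain

$$a_{t+1}\le\exp(2^{-t-1})\,\big(a_t+2^{-t-1}\big).$$

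Therefore $a_t\le e(a_0+1)<11$. This proves Claim 2.

Consider a run of length $t$ on $L_j$. If $j\ge J_t$, then $t\le\log j$. Otherwise $\pi_j\le\Psi_t<11\,\theta^{-t}$, and thus $t\le\lambda\log\big(11(j+2)^2\big)$. Both cases yield Assertion (1).

For Assertion (2), let $n\ge4$ and $r\in[n+1]$. Apply Theorem 3.1 (2) to the domain $\{0,1\}^n$, the constant budget $r$, and $\ell=4n$. Its proof effectively produces a family $\mathcal L_{n,r}$ of at most $2^{4n}$ languages such that

$$mc_r(\mathcal L_{n,r})\ \ge\ \frac n{50}\Big(\frac{2^n}{4n}\Big)^{1/r}.\tag{$**$}$$

Enumerate all these families in the order of increasing $n$. Then the members of $\mathcal L_{n,r}$ receive indices $j<2^{5n}$. Now fix $b$, and let $r=\lfloor n/b\rfloor+1$. The last factor in $(**)$ tends to $2^b$. Hence, for all large $n$, every learner respecting $\beta_b$ has a run of length at least $2^bn/100\geq 2^b(\log j)/500$ on some $L_j$ listed for $\mathcal L_{n,r}$. □

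We can now say precisely how much non-monotonicity the logarithmic bound requires.

COROLLARY 3.5. *For every function $f\colon\mathbb N\to\mathbb N^+$ the following statements are equivalent.*

(1) *Every indexed family over $\{0,1\}$ has an IIM that revises each $x$ at most $f(|x|)$ times and learns $L_j$ with $O(\log(j+2))$ mind changes.*

(2) $\liminf_{n\to\infty}f(n)/n>0$.

PROOF. If (2) holds, then there is a $b$ with $f(n)>n/b$ for all $n$. Thus $f(|x|)\ge\beta_b(x)$, and Theorem 3.4 (1) applies. If (2) fails, use $(**)$ with $r=f(n)$ along a sequence on which $f(n)/n\to0$. The last factor in $(**)$ tends to infinity, while $\log j<5n$. Hence (1) fails. □

### 3.4. Polynomial Time Learning

A family may admit a monotonic learner with few mind changes whose hypotheses are hard to compute. We now ask whether this can be unavoidable.

DEFINITION 3.2. *A* ***polynomial family*** *consists of languages $L_i\subseteq\{0,1\}^{|i|}$, $i\in\{0,1\}^*$, such that "$x\in L_i$" is decidable in polynomial time, together with a set $I\in\mathrm{coNP}$ of admissible indices. We set $\mathcal L_n=\{L_i\mid i\in I,\ |i|=n\}$.*

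*An* ***efficient $r$-learner*** *is a polynomial time algorithm that maps $1^n$ and a sequence of examples to a circuit for its hypothesis, respects the budget $r$ on $\mathcal L_n$, and learns every member of $\mathcal L_n$ with a number of mind changes polynomial in $n$.*

THEOREM 3.6. *For every $r\in\mathbb N^+$ we have:*

(1) *If* P = NP, *then every polynomial family for which $mc_r(\mathcal L_n)$ is polynomially bounded has an efficient $r$-learner.*

(2) *If* P $\ne$ NP, *then there is a polynomial family with $mc_1(\mathcal L_n)\le1$ for all $n$ that has an efficient $(r+1)$-learner but no efficient $r$-learner.*

PROOF. A learning strategy is an object of exponential size, so the assumption P = NP does not allow us to search for one directly. Instead, we use cascades. If $mc_r(\mathcal L_n)\le p(n)$, then by Lemma 3.3 no $(r,p(n)+2)$-cascade has all its languages in $\mathcal L_n$. Moreover, P = NP implies $I\in\mathrm P$. Hence Assertion (1) follows from the next lemma.

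LEMMA 3.4. *Assume* P = NP, *and let $r\in\mathbb N$. There are a polynomial time algorithm $M_r$ and a polynomial $p_r$ with the following property. Besides the examples, $M_r$ receives $1^k$, circuits for sets $Z,V\subseteq\{0,1\}^n$, and a circuit deciding membership in languages $L_i$, $i\in V$. Suppose that no $(r,k)$-cascade has its strings in $Z$ and its languages among these $L_i$. Then $M_r$ learns each $L_i\cap Z$ with at most $p_r(k,n)$ mind changes, outputs only subsets of $Z$, and revises no string more than $r$ times.*

We use induction on $r$. For $r=0$, the assumption says that all $L_i\cap Z$ are empty, and $M_0$ outputs $\emptyset$.

Let $r\ge1$ and $V'\subseteq V$. A *row over $V'$* consists of strings $x_u\in Z$ and indices $i_u\in V'$, $u\in[k]^{r-1}$, such that the $x_u$ and the *complements* of the $L_{i_u}$ form an $(r-1,k)$-cascade. A *chain* is a sequence of rows in which, for every index $i$ of a row, $L_i$ contains all strings of all earlier rows. A chain of $k$ rows would be an $(r,k)$-cascade. Hence all chains have fewer than $k$ rows.

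Let $\mathcal G$ be the set of chains over $V'$ of maximum length; it may consist of the empty chain alone. For $G\in\mathcal G$, let $Y(G)$ be the set of all $x\in Z$ that belong to $L_i$ for every index $i$ in $G$. No row over $V'$ has all its strings in $Y(G)$, since it could be placed in front of $G$.

Let $\mu(x)$ be the fraction of all $G\in\mathcal G$ with $x\in Y(G)$. We call $S$ a *majority set* for $V'$ if

$$\{x\mid\mu(x)\ge1/2\}\subseteq S\subseteq\{x\mid\mu(x)\ge1/4\}.$$

*Claim* 1. No $(r-1,4rk)$-cascade has its strings in a majority set $S$ for $V'$ and its languages among the complements of the $L_i$, $i\in V'$.

Let $K=4rk$. A *$k$-ary subtree* of $[K]^d$ is obtained by choosing $k$ first entries, for each of them $k$ second entries, and so on. A subset of $[K]^d$ without such a subtree has density at most $d(k-1)/K$. This follows by induction on $d$, because at most $k-1$ of its $K$ sections by first entry contain a $k$-ary subtree of $[K]^{d-1}$.

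Suppose the cascade exists. By averaging, there is a $G\in\mathcal G$ such that $x_u\in Y(G)$ for at least a quarter of all $u\in[K]^{r-1}$. Since $(r-1)(k-1)/K<1/4$, these $u$ include a $k$-ary subtree. Restricting the cascade to this subtree gives a row with all its strings in $Y(G)$, a contradiction.

*Claim* 2. Given a circuit for $V'$, a circuit for a majority set can be computed in polynomial time.

A chain is described by at most $2nk^r$ bits and can be verified in polynomial time. Hence the maximum length can be found by NP queries. By Stockmeyer's theorem [19], the number of inputs accepted by a circuit can be approximated within the factor $1.1$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. Under P = NP, no oracle is needed for either task. Put $x$ into $S$ iff the estimate of $|\{G\in\mathcal G\mid x\in Y(G)\}|$ is at least one third of the estimate of $|\mathcal G|$. This defines a majority set, and the test can be compiled into a circuit.

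**Algorithm $M_r$:** "Set $V'=V$, and goto (A).

(A) Compute a majority set $S$ for $V'$. Let the new *cell* be $S$ minus all earlier cells. Start a copy of $M_{r-1}$ on this cell, with parameter $4rk$, for the complements of the $L_i$, $i\in V'$. Goto (B).

(B) Output the set of all strings that lie in some cell and are rejected by the copy working on that cell. Let $(x,c)$ be the next counterexample.

If $x$ lies in a cell, pass $(x,1-c)$ to its copy and repeat (B).

Otherwise, delete from $V'$ all $i$ with $x\notin L_i$, and goto (A)."

A counterexample outside all cells is positive, so the index of the target remains in $V'$. By Claim 1, the induction hypothesis applies to every copy. A string is revised at most once for entering a cell and at most $r-1$ times on behalf of its copy.

Next, a counterexample $x$ outside all cells has $\mu(x)<1/2$. The chains of $\mathcal G$ that survive the deletion are exactly those with $x\in Y(G)$. Hence either the maximum length drops, or $|\mathcal G|$ is at least halved. When the maximum length is 0, we have $S=Z$, and no such counterexample is possible. Therefore (A) is executed at most $T=k(2nk^r+1)$ times, and we may take

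$$p_r(k,n)=T\big(1+p_{r-1}(4rk,n)\big).$$

By Claim 2, and since the recursion depth is fixed, the running time is polynomial. This proves Lemma 3.4 and Assertion (1).

We continue with Assertion (2). Let $\varphi$ be a Boolean formula with $q\geq 1$ variables. A *$\varphi$-string* is a tuple $x=(\varphi,A_1,\dots,A_r)$, where each $A_i$ is an affine subspace of $GF(2)^q$ given by at most $q$ linear equations. For $U\subseteq GF(2)^q$, let $depth(x,U)$ be the largest $d\in\{0,\dots,r\}$ such that $U\subseteq A_i$ for all $i\le d$. For $w\in GF(2)^q$ we define

$$L_{\varphi,w}=\{x\mid x\text{ is a $\varphi$-string and }depth(x,\{w\})\text{ is even}\}.$$

By padding, we code all $\varphi$-strings and all indices $(\varphi,w)$ with the same length $n$, polynomial in $|\varphi|$. An index $(\varphi,w)$ is admissible iff $w$ is the lexicographically first satisfying assignment of $\varphi$. This condition is in coNP.

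Each formula has at most one admissible index, so one positive example determines the target. Hence $mc_1(\mathcal L_n)\le1$.

*Claim* 3. The family has an efficient $(r+1)$-learner.

The learner follows the idea of nested differences (cf. [6]). It outputs $\emptyset$ until the first counterexample reveals $\varphi$. Then it sets $U=GF(2)^q$, and from now on it outputs the set of all $\varphi$-strings $x$ with even $depth(x,U)$.

The target's $w$ will always belong to $U$. Let $x$ be a further counterexample, and let $d=depth(x,U)$. Then $depth(x,\{w\})$ is at least $d$ and has the other parity. Hence $d<r$ and $w\in A_{d+1}$, whereas $U\not\subseteq A_{d+1}$. The learner replaces $U$ by $U\cap A_{d+1}$, which lowers its dimension. Thus there are at most $q+1$ mind changes. Depths never decrease, so no string is revised more than $r+1$ times. All computations reduce to Gaussian elimination.

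*Claim* 4. If the family has an efficient $r$-learner $M$, then P = NP.

Let $M$ perform at most $p(n)$ mind changes. Given $\varphi$, let $k=2^a$ be the least power of two with $k\ge p(n)+2$. Let $Q$ be any set of $k^{2r}$ binary strings of a common length $l\le q$. We show how to find, in polynomial time, a member of $Q$ that is *not* a prefix of the first satisfying assignment of $\varphi$.

First, consider any set of $m\ge4$ vectors in $GF(2)^l$. A random linear form separates each pair with probability $1/2$. By fixing its coefficients one at a time according to conditional expectations, we find a form separating at least half of all pairs. If this form vanishes on $z$ of the vectors, then $z(m-z)\ge m(m-1)/4$, that is,

$$|z-m/2|\le\sqrt m/2\le m/4 .$$

So the form takes each value on at least a quarter of the vectors.

Since $|Q|=4^{ra}$, we can split $Q$ recursively in this way to depth $ra$ without producing an empty part. Combining $a$ consecutive levels at a time yields a $k$-ary tree of depth $r$. Let $A_{u_1\dots u_i}\subseteq GF(2)^q$ be defined by the equations on the path to the node $(u_1,\dots,u_i)$. There are at most $ra\le q$ of them, and they involve only the first $l$ coordinates. For each leaf $u$, choose a member $y_u$ of its part of $Q$, and set

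$$x_u=(\varphi,\,A_{u_1},\,A_{u_1u_2},\,\dots,\,A_{u_1\dots u_r}).$$

Let $w$ be any vector with prefix $y_v$. Then $depth(x_v,\{w\})=r$, and $depth(x_u,\{w\})=i-1$ whenever $u$ and $v$ first differ in position $i$. Hence the strings $x_u$ and the languages $L_{\varphi,\,y_u0^{q-l}}$ form an $(r,k)$-cascade, whether or not these indices are admissible. Moreover, the values $L_{\varphi,w}(x_u)$ are the same for all $w$ with prefix $y_v$.

Now apply Lemma 3.3 to $M$. In polynomial time we obtain a leaf $v$ and a sequence of examples that is longer than $p(n)$ or on which $x_v$ is revised more than $r$ times. This sequence is a run on $L_{\varphi,w}$ for *every* $w$ with prefix $y_v$. Consequently, none of these indices $(\varphi,w)$ is admissible, and $y_v$ is the member of $Q$ we were looking for.

We finish with a pruning argument in the style of Ogiwara and Watanabe [15]. Start with the empty prefix. In each of $q$ steps, extend all current prefixes by 0 and by 1, and discard prefixes as above until fewer than $k^{2r}$ remain. If $\varphi$ is satisfiable, then the prefix of its first satisfying assignment is never discarded. Testing the final list therefore decides satisfiability in polynomial time. This proves Claim 4 and Assertion (2). □

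For $r=2$, the string $x_v$ belongs to the target, so revising it more than twice violates monotonicity itself. Hence Claim 4 also excludes polynomial time monotonic learners with polynomially many mind changes.

Thus, if P $\ne$ NP, the step from strong-monotonic to monotonic learning can turn an infeasible task into a feasible one, and so can the step from monotonic to weak-monotonic learning. This happens even for families on which monotonicity costs no additional mind changes. If P = NP, then for polynomial families a superpolynomial number of mind changes is the only obstacle.

## 4. Conclusions and Open Problems

In learning from counterexamples, monotonicity and efficiency are exchanged at a rate governed by the sum $\sum_x\lambda^{-\beta(x)}$. This sum gives the worst case cost for finite families up to a constant factor, provided $\ell\ge4\log N$ (cf. Theorem 3.1). It also yields the optimal rate for indexed families under linear budgets (cf. Theorem 3.4). In particular, the number of revisions needed for near optimal learning is bounded in terms of the string being classified, independently of the family and of the target. For fixed budgets and polynomial families, the existence of an additional cost in running time is equivalent to P $\neq$ NP (cf. Theorem 3.6). Our results do not address the questions of [11] that are specific to positive data.

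Several problems remain. First, we have not determined the exact order of the worst case cost for $\ell<4\log N$. Some restriction of this kind is necessary in Theorem 3.1 (2), since the closure algorithm never needs more than $|\mathcal L|-1$ mind changes. It would also be interesting to know the optimal bound when $\ell$ is replaced by the Littlestone dimension.

Second, Theorem 3.6 (2) uses an index set in coNP. If index sets are required to lie in P, the same proof works under the assumption P $\ne$ UP, with unique witnesses in place of first satisfying assignments. We do not know whether P $\ne$ NP suffices in that case.

Finally, the learner of Lemma 3.1 inspects the whole family and the whole domain. By Theorem 3.3, halfspaces over $\{0,1\}^n$ can be learned with polynomially many mind changes and $O(n/\log n)$ revisions per string. We leave open whether this can be done in polynomial time.
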